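\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}{\bar\rho}

\title{Stacked Autoencoders Learn Deep Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that greedy layer-wise training of a stack of autoencoders recovers every hidden layer of a deep generative model. The data are the bottom layer of a sparse binary belief network whose wiring and gates are unknown. The gates may be of threshold, sigmoid, noisy-OR, linear or parity type, among others. Each autoencoder has shared weights and a data-independent random initialization. It is trained by projected mini-batch gradient descent on the squared reconstruction loss, with a diminishing bias and resampling of dead units. Under incoherence and weak-dependence conditions, each autoencoder ends, in polynomial time, with exactly one live unit per latent variable of its layer. That unit computes its variable with high probability, and its weights are supported exactly on the variable's excitatory edges. The exponent of the polynomial is large, but does not depend on the depth. Our conditions hold for randomly wired networks of polynomial degree and polynomially small activity, including networks with $n$ units and depth $\Theta(\log n/\log\log n)$.
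\end{abstract}

\section{Introduction}

\subsection{Motivation}

Stacked autoencoders \cite{bengio,vincent} are built by training one autoencoder on the data, a second on the codes of the first, and so on. The hope is that if the data come from a hierarchy of hidden causes, then each autoencoder will find the next level of the hierarchy.

Two lines of theory support parts of this hope. Arora, Bhaskara, Ge and Ma \cite{abgm} showed that the layers of a random sparse deep network can be inverted by weight-sharing encoders. They learned the network with a combinatorial algorithm, and left open whether the optimization methods used in practice can find it. Nguyen, Wong and Hegde \cite{nwh} analyzed gradient descent on one weight-sharing autoencoder. Given a linear generative model, a warm start and infinitely many samples, they proved convergence to a neighborhood of the true parameters, and they suggested that this may help in understanding stacks.

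A stack needs much more than approximate recovery from a warm start. No warm start is available for a layer that has never been observed. The code of an intermediate layer has dependent coordinates, and this dependence is what the next autoencoder must learn. Finally, a missing, duplicated or mixed feature changes the data seen by all the autoencoders above it.

\subsection{Our contributions}

We consider belief networks \cite{neal} with binary layers $h^L\to h^{L-1}\to\dots\to h^0$, of which only $h^0$ is observed. Each unit is switched on with a probability that is an unknown function of its parents. Under the sparsity and incoherence conditions of Section~\ref{sec:model}, we prove the following.

\begin{quote}
\emph{A randomly initialized stack of weight-sharing autoencoders, trained layer by layer by projected gradient descent with resampling of dead units, learns in polynomial time to compute all of $h^1,\dots,h^L$ from $h^0$.}
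\end{quote}

Three features of the result deserve mention. (i) Errors do not accumulate with depth, because the codes are recovered exactly. (ii) The training rule is not told the type of the gates. A linear decoder and the squared loss suffice for all of them. (iii) The width of each autoencoder can be anything from the true number of latent variables up to a polynomial in $n$. The surplus units die.

The result also has limits. The exponent in the running time is too large for practice. Every layer, including the observed one, must be sparse and binary. The hyperparameters depend on rough scales for the degrees, edge strengths and frequencies. The weights reveal only the excitatory edges, although estimating the rest of the model becomes a problem without hidden variables.

\subsection{Techniques}

We take from \cite{nwh} the notion of \emph{code consistency}, which builds on \cite{agmm}: a unit whose weights are close to a true feature fires exactly when that feature is present. We add a converse, \emph{selectivity}, which needs no closeness. If its bias is strong enough, a unit that fires often must fire almost entirely on one latent variable. A unit that mixes features, or that responds to a higher layer, therefore fires rarely and dies.

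A weak feature cannot overcome a strong bias, while a weak bias lets a unit respond to two strong features. We resolve this conflict by diminishing the bias, a device used in \cite{nwh} for a different purpose. Features are then learned roughly in order of decreasing norm. Once a feature is learned it disappears from the residual, so no later unit can duplicate it or mix it with another.

A fresh unit listens to a constant number of random inputs. If these are children of one latent variable, a single gradient step typically moves the unit close to that variable's feature. Resampling thus performs a search over tuples of inputs, and this search is what makes the exponent large. We show that fresh units survive so rarely that two never do so together. This lets us analyze the coupled dynamics of all the units.

\subsection{Comparison with prior work}

The recovery results for autoencoders that we know concern one hidden layer. Besides \cite{nwh}, they include the analysis of critical points in \cite{rangamani} and the bias adaptation algorithm of \cite{chen}. To our knowledge, ours is the first guarantee that gradient training of stacked autoencoders recovers a deep generative model.

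The closest work is \cite{abgm}, which learns random networks of threshold gates with degree at most $n^{1/5}$ from pairwise and three-way correlations. We owe to it the threshold encoder and the use of co-firing to detect a common parent. Its algorithm is much faster than ours, recovers negative edges, and allows a dense real-valued bottom layer. Our theorem concerns training on the reconstruction loss. It also covers general stochastic gates, non-random wiring, larger degrees, and growing depth at polynomial degree.

Single-layer noisy-OR networks are learned by tensor methods in \cite{agmr}. Allen-Zhu and Li \cite{azl} prove that GANs learn a hierarchy of constant depth when a linear image of \emph{every} hidden layer is observed. Layer-wise training learns random hierarchy models from labeled data \cite{ren}.

The ingredients of our training rule are known. Resampling of dead units is used for sparse autoencoders in \cite{bricken}. Sparse random initialization appears in \cite{martens}, and is analyzed as a search over tuples in \cite{edelman}. Our bias charges a price for using a new unit, in the spirit of \cite{kulis}.

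\section{Preliminaries}

\paragraph{Notation}
We write $W_u$ for a column of $W$, $\norm{\cdot}$ for the Euclidean norm, and $\norm{\cdot}_\infty$ for the largest absolute entry. The vector $\one_J$ is the indicator of the set $J$, and $e_i=\one_{\{i\}}$. The generative network has $n$ units in total, and $n$ is large. We fix a constant $c\in(0,1)$ and an integer constant $K\ge2$, on which the $O(\cdot)$ notation may depend, and set
\[
\mu=n^{-c},\qquad \delta=\log^{-3}n .
\]
An event holds with high probability (w.h.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in all indices. In the analysis of training, all random variables are bounded by $n^{O(1)}$, and conditional expectations given an event are taken only for events of probability $n^{-O(1)}$. A w.h.p.\ bound can therefore be used inside such an expectation at an additive cost of $n^{-\omega(1)}$. We do so without comment.

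\subsection{Stacked Autoencoders}

An autoencoder with input $y\in\{0,1\}^{n'}$ and $M$ hidden units has shared weights $W\in\R^{n'\times M}$ and biases $b\in\R^M$. Its code and loss are
\[
x=\sigma(W^Ty+b),\qquad \mathcal L=\tfrac12\norm{y-Wx}^2,
\]
where $\sigma(z)=\one_{z>0}$ acts entrywise. As in \cite{nwh}, we use the gradient that exists away from the jump of $\sigma$:
\[
\nabla_{W_u}\mathcal L=-x_u(y-Wx).
\]
Weight sharing is what lets this gradient train the encoder. Except at initialization, the biases have the form
\begin{equation}\label{eq:bias}
b_u=-\tfrac12\bigl(\norm{W_u}^2+\lambda^2\bigr),
\end{equation}
and we say that unit $u$ has \emph{price} $\lambda\ge0$. Such a unit fires when $\norm{y}^2-\norm{y-W_u}^2>\lambda^2$. A unit with $W_u=0$ never fires and is called \emph{dead}. The other units are \emph{live}. In a stack, the input of each autoencoder is the output of the live units of the previous one.

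\subsection{Deep Generative Model}\label{sec:model}

The layers are $h^\ell\in\{0,1\}^{n_\ell}$ for $0\le\ell\le L$. Level $\ell\ge1$ of the network generates $h^{\ell-1}$ from $h^\ell$. When the level is fixed we write
\[
x^*=h^\ell,\qquad y=h^{\ell-1},\qquad m=n_\ell,\qquad n'=n_{\ell-1}.
\]
Each $j\in[n']$ has a set of parents $P_j\subseteq[m]$ and a \emph{gate} $\phi_j:\{0,1\}^m\to[0,1]$ that depends only on those parents. Given the layers above, the $y_j$ are independent Bernoulli variables with means $\phi_j(x^*)$. Thus
\[
y=\phi(x^*)+\eta,\qquad \E[\eta\mid x^*]=0 .
\]
Let $C_i$ be the set of children of $i$, and let $k_j=\sum_{l\in P_j}x^*_l$ count the active parents of $j$. Let $p_{l_1\dots l_s}$ be the probability that $x^*_{l_1}=\dots=x^*_{l_s}=1$.

Each level has its own strength $a\in(0,1]$, integer degree $D$ and frequency $\rho\ge n^{-K}$. We put $d=aD$ and make four assumptions.

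\begin{enumerate}
\item[A1.] For every input, $\phi_j(x^*)\le Ka(k_j+\mu)$. For all $i$ and $j$, either $\phi_j(e_i)\in[a,Ka]$ or $\phi_j(e_i)\le Ka\mu$. In the first case the edge is \emph{excitatory} and we set $A_{ji}=\phi_j(e_i)$. In the second case we set $A_{ji}=0$.
\item[A2.] The sets $S_i=\supp(A_i)$ satisfy $D\le|S_i|\le|C_i|\le KD$. Also $D\le\mu n'$ and $d\ge\log^{10}n$.
\item[A3.] W.h.p., $k_j\le\log^2n$ for all $j$, and $\sum_{l\ne i}x^*_l\,|C_l\cap C_i|\le\mu D$ for all $i$.
\item[A4.] For all $i$, all $j$, and all $j_1,\dots,j_K$ (not necessarily distinct),
\[
p_i\ge\rho,\qquad \sum_{l\in P_j\setminus\{i\}}p_{il}\le\mu\rho,\qquad
\sum_{\substack{l_1\in P_{j_1},\dots,\,l_K\in P_{j_K}\\ \text{distinct}}}p_{l_1\dots l_K}\le\mu\rho .
\]
\end{enumerate}

The matrix $A$ plays the role of the dictionary, and $ad\le\norm{A_i}^2\le K^3ad$. If $Ka\ge1$, then A1 places no restriction on what a gate does when several parents are active. A3 is an incoherence condition. A4 says that a coincidence of several causes is rarer than a single cause. The code may be dependent and overcomplete.

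\paragraph{Random networks}
The assumptions involve no randomness in the wiring, but random wiring satisfies them. Fix constants $\gamma>0$ and $\kappa\ge1$. Let the top layer have density $\br_L\ge1/n_L$, with either independent entries or a uniformly random support of size $\br_Ln_L$. Build the levels from the top down. At level $\ell$, include each possible edge independently with probability $\theta_\ell$. The mean in-degree and out-degree are $\Delta_\ell=\theta_\ell n_\ell$ and $\bar D_\ell=\theta_\ell n_{\ell-1}$. Put $\br_{\ell-1}=a_\ell\Delta_\ell\br_\ell$, where $a_\ell\le 1$. Then choose the gates of this level in any way such that
\[
\phi_j(x^*)\le\kappa a_\ell k_j+\br_{\ell-1}\qquad\text{and}\qquad \phi_j(e_i)\in[0,\br_{\ell-1}]\cup[a_\ell,\kappa a_\ell].
\]

\begin{Theorem}[Random networks]\label{thm:random}
Suppose that at every level
\[
\min(\Delta_\ell,\bar D_\ell)\ge n^\gamma,\qquad a_\ell\bar D_\ell\ge\log^{11}n,\qquad \Delta_\ell\br_\ell\le n^{-\gamma}.
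\]
Suppose also that, with probability $1-o(1)$, at least a $1/\kappa$ fraction of the incoming edges and of the outgoing edges of every unit are excitatory. Then with probability $1-o(1)$ every level satisfies A1--A4, with $c=\gamma/2$ and $K=\lceil\max(5\kappa,1+1/\gamma)\rceil$.
\end{Theorem}

The proof is in Appendix~\ref{app:random}. Here are some examples with equal widths and degree $\Delta\ge n^\gamma$.

\textbf{Threshold and parity gates:} Take $a=1$. Threshold gates with random $\pm1$ weights, as in the hidden layers of \cite{abgm}, are covered whenever $\br_L\Delta^L\le n^{-\gamma}$. So are OR gates and parity gates.

\textbf{Sigmoid gates:} Take $a=1/2$ and $\kappa\ge2$. The conditions on the gate hold if its bias $\beta_j$ is at most $\log\br_{\ell-1}$ and each weight is either negative or at least $|\beta_j|$.

\textbf{Noisy-OR and linear gates:} These are $1-\prod_i(1-A_{ji}x_i^*)$ and $\min(1,(Ax^*)_j)$. The latter give a stack of linear models $y=Ax^*+\eta$, up to rare clipping. The choices $\Delta=\sqrt n$, $a=\log^{11}n/\sqrt n$ and $\br_L=1/n_L$ allow depth $L=\lfloor\log n/(50\log\log n)\rfloor$ with $\gamma=1/4$.

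\medskip
We measure recovery as follows.

\begin{Definition}
A vector $w\in[0,Ka]^{n'}$ is \emph{admissible} if it has at most $2KD$ nonzero entries. An admissible $w$ \emph{matches} $i$ if $\supp(w)=S_i$ and $\norm{w-A_i}_\infty\le\sqrt\mu\,a$. A collection of units is \emph{clean} if their weight vectors match distinct latent variables. We denote the set of these variables by $U$.
\end{Definition}

Training will keep the live units clean from one round to the next, while $U$ grows from $\emptyset$ to $[m]$.

\section{Encoding Stage}

We begin with the forward pass of one unit. The interference at $j$ from causes other than $i$ is measured by
\[
q_{ji}=\mu+\sum_{l\in P_j\setminus\{i\}}x_l^* .
\]

\begin{Claim}\label{cl:basic}
Under A1--A4 the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|\phi_j(x^*)-A_{ji}x^*_i|\le2Ka\,q_{ji}$.
\item $\E[q_{ji}\mid x_i^*=1]\le2\mu$. W.h.p., $q_{ji}\le2\log^2n$ and $\sum_{j\in S_i}q_{ji}\le2K\mu D$.
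\item If $i\ne l$, then $p_{il}\le\mu\rho$ and $|C_i\cap C_l|\le\mu D$.
\item If $z\in[-1,1]^{n'}$ is fixed and has at most $3KD$ nonzero entries, then $|\ip{z}{\eta}|\le\delta d$ w.h.p.
\end{enumerate}
\end{Claim}

\begin{Theorem}[Code consistency and selectivity]\label{thm:enc}
Let a unit have admissible weights $w$ and price $\lambda$. Let $T=\frac12(\norm w^2+\lambda^2)$, and let $F=\{\ip wy>T\}$ be the event that the unit fires.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\norm{w-A_i}_1=O(\delta d)$ and $\norm{A_i}\ge1.1\lambda$, then $\one_F=x_i^*$ w.h.p.
\item Let $\lambda^2\ge ad/4$, and call $i$ a \emph{trigger} if $\ip w{A_i}\ge0.9T$. Then
\[
\Prob[F\text{ occurs and no trigger is active}]=O(\mu\rho).
\]
Moreover, at most one trigger satisfies $\norm{A_i}\le1.25\lambda$.
\end{enumerate}
\end{Theorem}

We prove part (i) here. Claim~\ref{cl:basic} and part (ii) are proved in Appendix~\ref{app:enc}.

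\begin{proof}[Proof of (i)]
Write
\[
\ip wy=\ip{A_i}{\phi(x^*)}+\ip{w-A_i}{\phi(x^*)}+\ip w\eta .
\]
The following estimates hold w.h.p. The first term is $\norm{A_i}^2x_i^*+O(\mu ad)$ by Claim~\ref{cl:basic}(a,b). The second is $O(\delta d\cdot a\log^2n)$ by A1 and A3. The third is $O(\delta ad)$ by Claim~\ref{cl:basic}(d). Hence $\ip wy=\norm{A_i}^2(x_i^*+o(1))$. Also $\norm w^2=\norm{A_i}^2+O(\delta ad)$, so $T/\norm{A_i}^2\in[0.49,0.92]$.
\end{proof}

\section{Learning Stage}

We now specify how one autoencoder is trained. Its width $M$ may be any number with $m\le M\le n^K$. Choose an accuracy $\varepsilon$ with $n^{-O(1)}\le\varepsilon\le\mu a$, and set
\[
r=\Bigl\lceil\frac{10K}{c^2}\Bigr\rceil,\quad \alpha=\frac{\mu a}{M},\quad \pi=\Bigl(\frac D{n'}\Bigr)^r,\quad
R=\Bigl\lceil\frac{\log^2n}{\pi}\Bigr\rceil,\quad N=\Bigl\lceil\frac{M^2\log^2n}{\rho a^r\varepsilon^2}\Bigr\rceil .
\]
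The projection $\Pi$ sets the entries of a vector that are below $a/2$ to zero, keeps at most the $2KD$ largest of the remaining entries, and clips them at $Ka$. Its output is admissible.

\paragraph{Update with cutoff $\tau$}
Draw $N$ fresh examples, and let $N_u$ be the number on which unit $u$ fires. If $N_u<\tau N$, the unit dies: $W_u\leftarrow0$. All other units simultaneously take the step
\begin{equation}\label{eq:update}
W_u\leftarrow\Pi\Bigl(W_u-\frac1{N_u}\sum_{\text{batch}}\nabla_{W_u}\mathcal L\Bigr).
\end{equation}
As in \cite{nwh}, the learning rate is the inverse of the firing frequency.

\paragraph{Round at price $\lambda$}
The units that are live at the start of a round are called \emph{old}. They have price $0$ throughout the round. The other units are called \emph{new}.
\begin{enumerate}[leftmargin=*]
\item For each new unit, draw an independent uniformly random $r$-element set $J\subseteq[n']$, its \emph{seed}. Set $W_u=\alpha\one_J$ and $b_u=-(r-\frac12)\alpha$. Update with cutoff $\rho a^r/4$.
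\item Give the new units price $\lambda$. Update with cutoff $\rho/2$.
\item Give the new units price $0$. Update with cutoff $\rho/2$.
\end{enumerate}

\paragraph{Schedule}
Start with all units dead, so that the first round initializes all of them at random. For $s=0,1,2,\dots$, as long as $\lambda_s=0.9^sK^{3/2}\sqrt{ad}$ is at least $\frac12\sqrt{ad}$, run $R$ rounds at price $\lambda_s$. There are $O(1)$ prices. Return the live units, with price $0$.

\begin{Theorem}[Recovery of one level]\label{thm:level}
Under A1--A4, with probability at least $1-n^{-3}$, training returns exactly $m$ live units. After a permutation of these units:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\supp(W_i)=\supp(A_i)$ for every $i$, and $\norm{W-A}_\infty=O(\mu a)$;
\item on a fresh example, $\sigma(W^Ty+b)=x^*$ w.h.p.;
\item if the gates are linear and $Ka\log^2n\le1$, then each further update at price $0$ and cutoff $\rho/2$ gives, w.h.p., $\norm{W^{+}-A}_\infty\le\mu\norm{W-A}_\infty+2\varepsilon$.
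\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:level}. Because part (ii) is exact, the theorem can be iterated.

\begin{Theorem}[Recovery of the deep model]\label{thm:deep}
Suppose that every level satisfies A1--A4. Train $L$ autoencoders in turn, each with the hyperparameters of its level and $\varepsilon=\mu a$. The examples for each are obtained by passing fresh samples of $h^0$ through the encoders already trained. Then, with probability at least $1-1/n$, Theorem~\ref{thm:level}(i) holds at every level, and on a fresh sample the stack computes $h^1,\dots,h^L$ from $h^0$ w.h.p., up to a fixed permutation of each layer. The time and the number of samples are $n^{O(K/c^2)}$, with an absolute constant in the exponent.
\end{Theorem}

\begin{proof}
Suppose that the first $\ell-1$ autoencoders satisfy the conclusion. The next one receives polynomially many examples. Each equals the permuted true layer $h^{\ell-1}$ except with probability $n^{-\omega(1)}$. Its training therefore coincides w.h.p.\ with training on true samples of that layer, to which Theorem~\ref{thm:level} applies. Take a union bound over the $L\le n$ levels. Since $a\ge1/n$ and $\pi\ge n^{-r}$, both $R$ and $N$ are $n^{O(r)}$.
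\end{proof}

After training, the network is in effect fully observed. For example, with noisy-OR gates the supports give the whole graph, and $A_{ji}$ is the probability that $y_j=1$ given that $i$ is the only active parent of $j$. This event has probability at least $\rho/2$ by A4. Counting therefore gives all the weights of a deep noisy-OR network to any inverse-polynomial accuracy.

\paragraph{Conclusions}
Reconstruction, weight sharing, a diminishing bias and the resampling of dead units suffice to recover a deep sparse generative model one level at a time. We leave open whether the search over seeds can be made efficient, whether dense or real-valued layers can be included, and whether end-to-end training has a similar guarantee.

\appendix

\section{Proof of Theorem~\ref{thm:enc}}\label{app:enc}

\begin{proof}[Proof of Claim~\ref{cl:basic}]
(a) If no parent of $j$ other than $i$ is active, then $\phi_j(x^*)=\phi_j(x_i^*e_i)$, and the difference is at most $Ka\mu$ by A1. Otherwise $q_{ji}\ge1$, and both terms lie in $[0,Ka(q_{ji}+1)]$.

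(b) The first bound follows from A4. The others follow from A3, since $\sum_{j\in S_i}q_{ji}\le\mu|S_i|+\sum_{l\ne i}x^*_l|C_l\cap C_i|$.

(c) For the first bound, apply A4 to a child $j$ of $l$. If the second bound failed, the event in A3 would fail whenever $x_l^*=1$, which has probability at least $n^{-K}$.

(d) Fix $x^*$ satisfying A3. Then $\ip z\eta$ is a sum of independent centered terms bounded by $1$, with total variance $O(d\log^2n)$. By Bernstein's inequality, the failure probability is at most $2\exp(-\Omega(\delta^2d/\log^2n))\le\exp(-\Omega(\log^2n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enc}(ii)]
Let $B=\supp(w)$, $u_l=|C_l\cap B|/D$ and $\nu=1/(200K^2)$. Call $l$ \emph{heavy} if $u_l>\nu/(2K)$, and \emph{light} otherwise.

By Claim~\ref{cl:basic}(c), the children of any $s$ heavy variables cover at least $s\nu D/(2K)-s^2\mu D$ points of $B$. For $s=\lceil8K^2/\nu\rceil$ this exceeds $2KD\ge|B|$. So there are $O(1)$ heavy variables, and the probability that two of them are active is $O(\mu\rho)$.

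Next let $X=\sum_{l\text{ light}}u_lx_l^*$, and let $Y=\sum\prod_{s=1}^Ku_{l_s}x^*_{l_s}$, where the sum is over ordered $K$-tuples of distinct light variables. Removing fewer than $K$ light variables reduces $X$ by at most $\nu/2$. Hence $X\ge\nu$ implies $Y\ge(\nu/2)^K$. Writing $u_l=D^{-1}\sum_{j\in B}\one_{l\in P_j}$ and using A4, we get
\[
\E Y\le(|B|/D)^K\mu\rho=O(\mu\rho).
\]
By Markov's inequality, $\Prob[X\ge\nu]=O(\mu\rho)$.

Outside an event of probability $O(\mu\rho)$, then, at most one heavy variable is active, $X<\nu$, and $|\ip w\eta|\le K\delta ad$. If the heavy variable $i$ is active, then $\sum_{j\in B}q_{ji}\le(\nu+2K\mu)D$, and Claim~\ref{cl:basic}(a) gives
\[
\ip wy\le\ip w{A_i}+(2K^2\nu+o(1))\,ad=\ip w{A_i}+(0.01+o(1))\,ad .
\]
If no heavy variable is active, A1 gives the same bound without the term $\ip w{A_i}$. Since $0.1T\ge0.0125\,ad$, the unit can fire only if a trigger is active.

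Finally, suppose that $i\ne l$ are triggers of norm at most $1.25\lambda$. Then $w\ne0$, and $\ip{A_i}{A_l}\le K^2\mu ad=o(\lambda^2)$. As $T\ge\lambda\norm w$,
\[
1.8\lambda\norm w\le\ip w{A_i+A_l}\le\lambda\norm w\sqrt{3.125+o(1)} .
\]
This is impossible because $1.8^2=3.24$.
\end{proof}

\section{Proof of Theorem~\ref{thm:level}}\label{app:level}

\subsection{One update}

\begin{Claim}\label{cl:sample}
Consider an update with cutoff $\tau$, and a unit that fires on the event $F$. W.h.p.\ the following hold. The unit fails the cutoff if $\Prob[F]<\tau/2$, and passes it if $\Prob[F]\ge3\tau/2$. If it passes, the argument of $\Pi$ in \eqref{eq:update} is within $\varepsilon$ of $W_u+\E[y-Wx\mid F]$ in every entry.
\end{Claim}

\begin{proof}
Since $\tau N=\Omega(\log^2n)$, the statements on the cutoff are Chernoff bounds. Given $N_u\ge\tau N$, the examples on which the unit fires are independent draws conditioned on $F$. The entries of $y-Wx$ lie in $[-KM,1]$, so Hoeffding's inequality gives the last statement.
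\end{proof}

There are polynomially many updates, so we assume from now on that these conclusions always hold.

Suppose that the old units are clean. Let $\bar W_i$ be the column that matches $i$ if $i\in U$, and let $\bar W_i=0$ otherwise. By Theorem~\ref{thm:enc}(i), the old units contribute $\bar Wx^*$ to the reconstruction w.h.p. Let $\xi=y-\bar Wx^*$ be their residual. Each $\bar W_l$ is supported in $C_l$ and has entries in $[0,Ka]$. Together with Claim~\ref{cl:basic}(a), this gives, for all $i$ and $j$,
\begin{equation}\label{eq:res}
\bigl|\xi_j-(A_{ji}-\bar W_{ji})x_i^*-\eta_j\bigr|\le3Ka\,q_{ji}.
\end{equation}
We say that an event $F$ \emph{points at} $i$ if $\Prob[x_i^*=0\mid F]\le\delta$ and $\E[q_{ji}\mid F]\le\delta$ for all $j$.

\begin{Lemma}\label{lem:update}
Let the old units be clean. Let $\Prob[F]\ge n^{-O(1)}$, let $\zeta$ be any vector with $\norm\zeta_\infty=O(\mu a)$, and put $w=\Pi(\E[\xi\mid F]+\zeta)$.
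\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $l\in U$, $\ip w{A_l}=O(\delta ad)$.
\item If $F$ points at some $i\notin U$, then $\norm{w-A_i}_1=O(\delta d)$.
\item For every $i$, the vector $\Pi(\bar W_i+\E[\xi\mid x_i^*=1]+\zeta)$ matches $i$, with entrywise error $O(\mu a)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $v=\E[\xi\mid F]+\zeta$ and $\bar\eta=\E[\eta\mid F]$. The vector $\bar\eta$ need not vanish, because $F$ depends on $y$. It is deterministic, however, so Claim~\ref{cl:basic}(d) applies to its sign pattern on any given set $B$. This gives
\begin{equation}\label{eq:noise}
\sum_{j\in B}|\bar\eta_j|\le2\delta d\qquad\text{for every $B$ with }|B|\le3KD .
\end{equation}

(a) Sum \eqref{eq:res}, with $i=l$, over $j\in S_l$. By Claim~\ref{cl:basic}(b) and \eqref{eq:noise},
\[
\sum_{j\in S_l}|v_j|=O(\sqrt\mu\,d+\delta d+\mu d)=O(\delta d).
\]
The claim follows because $0\le w_j\le|v_j|$ and $A_{jl}\le Ka$.

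(b) By \eqref{eq:res}, $\norm{v-A_i-\bar\eta}_\infty=O(\delta a)$. So $\sum_{j\in B}|v_j-A_{ji}|=O(\delta d)$ whenever $|B|\le3KD$. In particular, fewer than $D$ coordinates outside $S_i$ have $v_j\ge a/2$, and the limit on the number of entries in $\Pi$ has no effect. Since $A_{ji}\in\{0\}\cup[a,Ka]$, pruning and clipping give $|w_j-A_{ji}|\le2|v_j-A_{ji}|$. Sum this over $B=S_i\cup\supp(w)$.

(c) We have $\E[\eta\mid x_i^*=1]=0$. By \eqref{eq:res} and Claim~\ref{cl:basic}(b), the argument of $\Pi$ is within $O(\mu a)$ of $A_i$ in every entry. Thus $\Pi$ zeroes exactly the entries outside $S_i$, and clipping does not increase the error.
\end{proof}

The constant in part (c) does not depend on the previous error of $\bar W$, so errors do not build up over the updates.

\subsection{Random seeds}

In step 1 of a round, a unit with seed $J$ fires on the event $F_J=\{y_j=1\text{ for all }j\in J\}$. Call $J$ \emph{viable} if $\Prob[F_J]\ge\rho a^r/8$. Call it \emph{good for $i$} if $\Prob[F_J]\ge\rho a^r/2$ and $F_J$ points at $i$. Let $t=\lceil K/c\rceil+1$. Then $t\le2K/c<r$ and $\mu^t\le\mu\rho$.

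\begin{Lemma}\label{lem:seed}
For every $i$, a random seed is good for $i$ with probability at least $\pi/2$. A random seed is viable with probability $O(n^{K+t}\pi)$.
\end{Lemma}

\begin{proof}
For a tuple $J=(j_1,\dots,j_r)\in S_i^r$, put
\[
Q_J=(Ka)^r\Bigl[\prod_{s=1}^r(x_i^*+2q_{j_si})-x_i^*\Bigr].
\]
If the entries of $J$ are distinct, then $\Prob[F_J\mid x^*]=\prod_s\phi_{j_s}(x^*)$. Expanding this product and using Claim~\ref{cl:basic}(a), we get
\begin{equation}\label{eq:seed}
\Bigl|\Prob[F_J\mid x^*]-x_i^*\prod_sA_{j_si}\Bigr|\le Q_J .
\end{equation}
The average of $Q_J$ over $S_i^r$ is $(Ka)^r[(x_i^*+2\bar q)^r-x_i^*]$, where $\bar q$ is the average of $q_{ji}$ over $j\in S_i$. W.h.p.\ $\bar q\le2K\mu$. So the average of $\E Q_J$ is $O(a^r(\mu p_i+\mu^r))=O(a^r\mu p_i)$.

The fraction of tuples with a repeated entry is at most $r^2/D=o(1)$. By Markov's inequality, at least half of the tuples have distinct entries and satisfy $\E Q_J=O(a^r\mu p_i)$. For these, \eqref{eq:seed} and Claim~\ref{cl:basic}(b) give
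\begin{gather*}
\Prob[F_J]\ge a^rp_i/2,\qquad \Prob[F_J,\ x_i^*=0]=O(a^r\mu p_i),\\
\E[q_{ji}\one_{F_J}]\le(Ka)^r\,\E[q_{ji}x_i^*]+\E[q_{ji}Q_J]=O(a^r\mu p_i\log^2n)\quad\text{for all }j.
\end{gather*}
They are therefore good for $i$. They account for at least $D^r/(2\,r!)$ of the $\binom{n'}r$ seeds, which proves the first statement.

For the second statement, let $J$ be any seed. By A1,
\[
\Prob[F_J]\le(Ka)^r\,\E\prod_{j\in J}\Bigl(\mu+\sum_{l\in P_j}x_l^*\Bigr).
\]
Expand the product, so that each $j$ picks either $\mu$ or one of its parents. W.h.p.\ each factor is at most $2\log^2n$. The terms in which at least $t$ indices pick $\mu$ therefore contribute $O(\mu^t\log^{2r}n)$ to the expectation. For the terms with at least $K$ distinct parents, sum over the choice of $K$ indices that pick distinct parents, bound the other factors by $2\log^2n$, and apply A4. These terms contribute $O(\mu\rho\log^{2r}n)$.

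Both contributions are $o(\rho)$, so a viable seed has a term of neither kind. Then at least $r-t$ of its elements lie in a union of $K$ sets $C_l$. For a random seed this has probability at most
\[
m^K\binom rt\Bigl(\frac{K^2D}{n'}\Bigr)^{r-t}=O(n^{K+t}\pi).\qedhere
\]
\end{proof}

\subsection{One round}

\begin{Lemma}\label{lem:round}
Consider a round at price $\lambda\ge\frac12\sqrt{ad}$ with at most one viable seed. Suppose that the old units are clean and that $\norm{A_i}\le1.25\lambda$ for all $i\notin U$. Then after the round the live units are clean, with entrywise error $O(\mu a)$, and no variable has left $U$. If a seed is good for some $i\notin U$ with $\norm{A_i}\ge1.1\lambda$, then $i$ joins $U$.
\end{Lemma}

\begin{proof}
Let $g$ denote the contribution of the new units to the reconstruction $Wx$. While the old units are clean, the one that matches $l$ outputs $x_l^*$ w.h.p. Since $p_l\ge\rho$, it passes every cutoff. By Claim~\ref{cl:sample} and Lemma~\ref{lem:update}(c), an update leaves the old units clean, with error $O(\mu a)$, provided that
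\begin{equation}\label{eq:safe}
\norm{\E[g\mid x_l^*=1]}_\infty=O(\mu a)\qquad\text{for all }l\in U.
\end{equation}
We check \eqref{eq:safe} at each step, and follow the new units.

\emph{Step 1.} Here $\norm g_\infty\le M\alpha=\mu a$, so \eqref{eq:safe} holds. The units whose seeds are not viable die, so at most one new unit survives. Whenever none is left, $g=0$ for the rest of the round and \eqref{eq:safe} is trivial.

Otherwise the survivor has weights $w=\Pi(\E[\xi\mid F_J]+\zeta)$ with $\norm\zeta_\infty=O(\mu a)$. At price $\lambda$ its threshold is at least $ad/8$, so by Lemma~\ref{lem:update}(a) no $l\in U$ is a trigger for it. By Theorem~\ref{thm:enc}(ii) it has at most one trigger $i$, and $i\notin U$.

\emph{Step 2.} Let $F$ be the event that the survivor fires, so that $g=w\one_F$. If it has no trigger, then $\Prob[F]=O(\mu\rho)$. In that case \eqref{eq:safe} holds and the unit dies.

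If it has the trigger $i$, then $\Prob[F,\ x_i^*=0]=O(\mu\rho)$. For $l\in U$,
\[
\Prob[F\mid x_l^*=1]\le\frac{p_{il}+O(\mu\rho)}{\rho}=O(\mu),
\]
so \eqref{eq:safe} holds. Suppose that the unit survives again. Then $\Prob[F]\ge\rho/4$. Splitting according to the value of $x_i^*$, and using A3 and A4,
\[
\E[q_{ji}\one_F]\le\mu\Prob[F]+\sum_{l\in P_j\setminus\{i\}}p_{il}+O(\mu\rho\log^2n)=O(\mu\log^2n)\,\Prob[F].
\]
Hence $F$ points at $i$. On $F$ we have $w+y-Wx=\xi$ w.h.p. By Lemma~\ref{lem:update}(b), the updated weights $w'$ satisfy $\norm{w'-A_i}_1=O(\delta d)$.

\emph{Step 3.} By Theorem~\ref{thm:enc}(i), the unit now outputs $x_i^*$ w.h.p., so it passes the cutoff. Condition \eqref{eq:safe} follows from $p_{il}\le\mu\rho$. The updated weights are $\Pi(\E[\xi\mid x_i^*=1]+\zeta)$ with $\norm\zeta_\infty=O(\mu a)$. They match $i$ by Lemma~\ref{lem:update}(c). Since $i\notin U$, the live units are clean.

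Finally, suppose that a seed is good for $i\notin U$ and that $\norm{A_i}\ge1.1\lambda$. Its unit passes the first cutoff, and Lemma~\ref{lem:update}(b) gives $\norm{w-A_i}_1=O(\delta d)$ after step 1. Then $\ip w{A_i}=(1-o(1))\norm{A_i}^2$, while the threshold is at most $0.92\norm{A_i}^2$. So $i$ is the trigger. By Theorem~\ref{thm:enc}(i), the unit outputs $x_i^*$ w.h.p.\ in step 2. It therefore survives, and $i$ joins $U$ in step 3.
\end{proof}

\subsection{Completing the proof}

Draw a list of $M$ seeds for each round in advance, and assign them in order to the dead units. By Lemma~\ref{lem:seed}, the probability that some list contains two viable seeds is
\[
O\bigl(RM^2(n^{K+t}\pi)^2\bigr)=O\bigl(n^{4K+2t}\pi\log^2n\bigr)=o(n^{-3}).
\]
Here we used $4K+2t\le8K/c$ and $\pi\le\mu^r\le n^{-10K/c}$. Moreover, $(1-\pi/2)^R=n^{-\omega(1)}$. So w.h.p., for every price and every $i$, the first seed of some round at that price is good for $i$. Assume that no list has two viable seeds and that these good seeds occur.

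We claim that when the rounds at price $\lambda_s$ begin, the live units are clean and $\norm{A_i}\le1.25\lambda_s$ for all $i\notin U$. This holds for $s=0$, since there are no live units and $\norm{A_i}\le\lambda_0$. Suppose it holds for $s$. Then Lemma~\ref{lem:round} applies to every round at this price. While some $i$ is missing from $U$ there is a dead unit, because $M\ge m$, so the first seed of the round is used. Hence after these rounds every $i\notin U$ satisfies
\[
\norm{A_i}<1.1\lambda_s\le1.25\lambda_{s+1},
\]
which proves the claim.

The last price satisfies $0.9\lambda_s<\frac12\sqrt{ad}$, so $1.1\lambda_s<\sqrt{ad}\le\min_i\norm{A_i}$. Training therefore ends with $U=[m]$. This proves (i), and (ii) follows from Theorem~\ref{thm:enc}(i).

For (iii), A3 implies that $\phi(x^*)=Ax^*$ w.h.p. The argument of $\Pi$ for unit $i$ is then within $2\varepsilon$, in every entry, of
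\[
A_i+\sum_{l\ne i}\frac{p_{il}}{p_i}(A_l-W_l).
\]
Only $l\in P_j$ contribute to entry $j$ of the sum, so by A4 that entry is at most $\mu\norm{W-A}_\infty$ in absolute value. As in Lemma~\ref{lem:update}(c), $\Pi$ does not increase the error. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

We have $n_{\ell-1}\br_{\ell-1}=a_\ell\bar D_\ell\cdot n_\ell\br_\ell$ and $\br_{\ell-1}\le a_\ell n^{-\gamma}$. Hence $1\le n_\ell\br_\ell\le n$ for all $\ell$, and $L\le\log n/\log\log n$. In particular $C^L=n^{o(1)}$ for every constant $C$. Also $\theta_\ell\le\Delta_\ell\br_\ell\le n^{-\gamma}$. At level $\ell$ we take
\[
a=a_\ell,\qquad D=\lfloor\bar D_\ell/(2\kappa)\rfloor,\qquad \rho=\rho_\ell=(4\kappa)^{-(L-\ell)}\br_\ell=n^{-o(1)}\br_\ell .
\]
W.h.p.\ all degrees are within a factor $2$ of their means. This gives A1 and A2.

\paragraph{Assumption A3}
Given $h^\ell$, the expected number of active units in layer $\ell-1$ is at most $2\kappa a_\ell\bar D_\ell\norm{h^\ell}_1+n_{\ell-1}\br_{\ell-1}$. By the Chernoff bound and induction, w.h.p.
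\[
\norm{h^\ell}_1\le(6\kappa)^{L-\ell}\,n_\ell\br_\ell\log^2n=n^{o(1)}n_\ell\br_\ell .
\]
The edges of level $\ell$ are independent of $x^*=h^\ell$. Given such an $x^*$, the count $k_j$ is binomial with mean at most $n^{-\gamma+o(1)}$. Given also $C_i$, with $|C_i|\le KD$, the sum $\sum_{l\ne i}x_l^*|C_l\cap C_i|$ is binomial with mean at most $n^{-\gamma+o(1)}D$.

Since $\mu D=\Omega(n^{\gamma/2})$, the Chernoff bound shows that the event in A3 fails with probability $\beta=n^{-\omega(1)}$, over the network and the sample together. By Markov's inequality, all networks outside a set of probability $\sqrt\beta$ have failure probability at most $\sqrt\beta$.

\paragraph{The sums in A4}
Let $G_{jl}$ be the edge indicators. At level $\ell$ put $g_{jl}=\kappa a_\ell G_{jl}$, and $g_{j\star}=\br_{\ell-1}$ for an extra symbol $\star$. For a set $I$ of units in one layer, define $Z_L(I)=\br_L^{|I|}$ and
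\[
Z_{\ell-1}(I)=\sum_{f:I\to[n_\ell]\cup\{\star\}}\ \prod_{j\in I}g_{jf(j)}\cdot Z_\ell\bigl(f(I)\setminus\{\star\}\bigr).
\]
By the bound on the gates and induction, the probability that all units of $I$ are active is at most $Z_\ell(I)$. So the two sums in A4 are at most
\[
\Phi_1=\sum_{l\ne i}G_{jl}Z_\ell(\{i,l\}),\qquad
\Phi_2=\sum_{l_1,\dots,l_K\text{ distinct}}\ \prod_{s}G_{j_sl_s}\cdot Z_\ell(\{l_1,\dots,l_K\}).
\]
These are polynomials in the edge indicators with nonnegative coefficients. Each monomial uses at most $K$ edges per level. We bound their moments by conditioning on a few edges, as in \cite{jor}.

Let $H$ be a set of $O(1)$ edges per level, and let $\E_H$ denote expectation given that they are present. Let $V$ be a set of $O(1)$ units per layer that contains all their endpoints. We claim that, for a constant $C$ and all $|I|\le K$,
\begin{equation}\label{eq:planted}
\E_HZ_\ell(I)\le C^{L-\ell}\,\br_\ell^{\,|I\setminus V|}\bigl(\br_\ell^{\,|I\cap V|}+n^{-\gamma}\br_\ell\bigr).
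\end{equation}
This is clear for $\ell=L$. Assume it for $\ell$. The last factor is at most $2$, and it is at most $2\br_\ell$ if the set meets $V$. In each term of $Z_{\ell-1}(I)$ the factors are independent. Sum over the values $f(j)$ one index at a time, and charge the factor $\br_\ell$ of a parent outside $V$ to the first $j$ that picks it. The choices of $f(j)$ that do not use an edge of $H$ have the following total weights:
\begin{itemize}[leftmargin=*]
\item the symbol $\star$ has weight $\br_{\ell-1}$;
\item the parents in $V$ or already picked have weight $O(a_\ell\theta_\ell)=O(\br_{\ell-1})$;
\item the new parents outside $V$ have weight at most $n_\ell\cdot\kappa a_\ell\theta_\ell\cdot\br_\ell=\kappa\br_{\ell-1}$.
\end{itemize}
The maps $f$ that avoid $H$ therefore contribute $O(C^{L-\ell}\br_{\ell-1}^{\,|I|})$.

Only an index $j\in V$ can use an edge of $H$, and these choices have total weight $O(a_\ell)$. If some index uses one, then $f(I)$ meets $V$ and we gain a further factor $\br_\ell$. Since $a_\ell\br_\ell=\br_{\ell-1}/\Delta_\ell$, such maps contribute $O(C^{L-\ell}\br_{\ell-1}^{\,|I\setminus V|}\,n^{-\gamma}\br_{\ell-1})$. This proves \eqref{eq:planted} if $C$ is large enough.

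We now apply \eqref{eq:planted} to $\Phi_1$ and $\Phi_2$. Summing one index over the units outside $V$ gives a factor of at most $n_\ell\theta_\ell\br_\ell\le n^{-\gamma}$. An index in $V$ has $O(1)$ possible values. For $\Phi_1$ we add $i$ to $V$. Using $\br_\ell\le n^{-\gamma}$ and $n^{-\gamma K}\le n^{-\gamma}\br_\ell$, we obtain
\begin{align*}
\E_H\Phi_1&\le n^{o(1)}\bigl(n^{-\gamma}\br_\ell+\br_\ell^{\,2}\bigr)\le n^{-\gamma+o(1)}\br_\ell,\\
\E_H\Phi_2&\le n^{o(1)}\sum_{e=0}^Kn^{-\gamma(K-e)}\bigl(\br_\ell^{\,e}+n^{-\gamma}\br_\ell\bigr)\le n^{-\gamma+o(1)}\br_\ell .
\end{align*}

Let $\Phi$ be either polynomial, and let $s\le s_0=\lceil4(K+2)/\gamma\rceil$. Expanding $\Phi^{s-1}$ into monomials gives $\E\Phi^s\le\E\Phi^{s-1}\cdot\max_H\E_H\Phi$, where $H$ has at most $s_0K$ edges per level. So $\E\Phi^{s_0}\le(n^{-\gamma+o(1)}\br_\ell)^{s_0}$. By Markov's inequality,
\[
\Phi\le n^{-3\gamma/4+o(1)}\br_\ell\le\mu\rho_\ell
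\]
except with probability $n^{-K-2}$. A union bound over the $O(n^K)$ choices of indices bounds both sums in A4 at all levels.

\paragraph{The frequencies in A4}
The bound $p_i\ge\rho_L$ holds in the top layer. Suppose that $p_i\ge\rho_\ell$ throughout layer $\ell$. For a parent $i$ of $j$, the probability that $i$ is the only active parent is at least $p_i-\mu\rho_\ell\ge\rho_\ell/2$. These events are disjoint, and $j$ has at least $\Delta_\ell/(2\kappa)$ excitatory parents. Therefore
\[
\Prob[h^{\ell-1}_j=1]\ge\frac{a_\ell\Delta_\ell\rho_\ell}{4\kappa}=\rho_{\ell-1}.
\]
Finally, $\rho_\ell\ge n^{-1-o(1)}\ge n^{-K}$. \qed

\begin{thebibliography}{99}
\bibitem{azl} Z.~Allen-Zhu and Y.~Li. Forward super-resolution: How can GANs learn hierarchical generative models for real-world distributions. In \emph{ICLR}, 2023.
\bibitem{abgm} S.~Arora, A.~Bhaskara, R.~Ge, and T.~Ma. Provable bounds for learning some deep representations. In \emph{ICML}, 2014.
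\bibitem{agmm} S.~Arora, R.~Ge, T.~Ma, and A.~Moitra. Simple, efficient, and neural algorithms for sparse coding. In \emph{COLT}, 2015.
\bibitem{agmr} S.~Arora, R.~Ge, T.~Ma, and A.~Risteski. Provable learning of noisy-or networks. In \emph{STOC}, 2017.
\bibitem{bengio} Y.~Bengio, P.~Lamblin, D.~Popovici, and H.~Larochelle. Greedy layer-wise training of deep networks. In \emph{NIPS}, 2006.
\bibitem{bricken} T.~Bricken et al. Towards monosemanticity: Decomposing language models with dictionary learning. \emph{Transformer Circuits Thread}, 2023.
\bibitem{chen} S.~Chen, H.~Sheen, X.~Xiong, T.~Wang, and Z.~Yang. Taming polysemanticity in LLMs: Provable feature recovery via sparse autoencoders. arXiv:2506.14002, 2025.
\bibitem{edelman} B.~Edelman, S.~Goel, S.~Kakade, E.~Malach, and C.~Zhang. Pareto frontiers in deep feature learning: Data, compute, width, and luck. In \emph{NeurIPS}, 2023.
\bibitem{jor} S.~Janson, K.~Oleszkiewicz, and A.~Ruci\'nski. Upper tails for subgraph counts in random graphs. \emph{Israel Journal of Mathematics}, 142, 2004.
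\bibitem{kulis} B.~Kulis and M.~I. Jordan. Revisiting k-means: New algorithms via Bayesian nonparametrics. In \emph{ICML}, 2012.
\bibitem{martens} J.~Martens. Deep learning via Hessian-free optimization. In \emph{ICML}, 2010.
\bibitem{neal} R.~M. Neal. Connectionist learning of belief networks. \emph{Artificial Intelligence}, 56, 1992.
\bibitem{nwh} T.~V. Nguyen, R.~K.~W. Wong, and C.~Hegde. Autoencoders learn generative linear models. arXiv:1806.00572, 2018.
\bibitem{rangamani} A.~Rangamani et al. Sparse coding and autoencoders. arXiv:1708.03735, 2017.
\bibitem{ren} Y.~Ren, Y.~Dandi, F.~Krzakala, and J.~D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
\bibitem{vincent} P.~Vincent, H.~Larochelle, I.~Lajoie, Y.~Bengio, and P.-A. Manzagol. Stacked denoising autoencoders: Learning useful representations in a deep network with a local denoising criterion. \emph{Journal of Machine Learning Research}, 11, 2010.
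\end{thebibliography}

\end{document}
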